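# Game Theory with Nonconvex Restricted Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly which restrictions on mixed strategies preserve the existence of equilibrium. Kearns, Mansour, Ng and Singh showed that compact classes closed under mixture suffice. We allow any number of players, finite or continuous actions, and arbitrary bounds on the rank of each player's influence on the others; this covers general games, graphical games and low-rank games. We prove that compact classes admit a restricted Nash equilibrium in every such game if and only if each class contains all faces of its closed convex hull up to a critical dimension. That dimension is the maximum flow from the player back to itself in the network of influences. We also identify the smallest closed set of profiles that always contains an equilibrium. As an illustration, we find the exact number of components needed when players use mixtures of Gaussians with free weights, means and variances.

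## 1 Introduction

The strategy classes used in machine learning are seldom closed under mixture. The average of two mixtures of $k$ Gaussians, for instance, generally has $2k$ components. Yet closure under mixture is the hypothesis of the basic existence theorem for restricted strategies, Theorem 1 of Kearns, Mansour, Ng and Singh (n.d.): if both players' classes are compact and convex, then every game has a restricted Nash equilibrium. Versions for many players and infinite action spaces follow from Debreu (1952) and Glicksberg (1952), and Bowling and Veloso (2004) study the question in stochastic games. Debreu's theorem allows contractible sets in place of convex ones, but it also needs the best-response sets of the particular game to be contractible.

It is known that less is needed when the game has structure. Lipton, Markakis and Mehta (2003) for two players, and Stein, Ozdaglar and Parrilo (2008) for separable games with many players, show that a player who affects the others through only $\rho$ statistics needs to mix only $\rho+1$ actions. For players with all mixed strategies available, Kreps (1981) determines which completely mixed profiles can be unique equilibria. Datta (2006) and Hu, Wang and Wang (2026) count the solutions of the indifference equations of a game on a network, and relate their existence to matchings and transportation tables. These are the closest results we know of. They concern supports in a simplex, and they do not say which strategy classes guarantee an equilibrium.

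In this paper we give a necessary and sufficient condition, for arbitrary compact classes and every pattern of influence among the players. The amount of mixing a player needs is set by how much of her influence can return to her along directed cycles. A narrow link anywhere on those cycles can lower the requirement, however distant it is. In particular, all of the classes may be nonconvex at once. The result contains the theorem of Kearns et al. and shows exactly when its hypothesis is necessary. It also replaces the rank $\rho$ in the support bounds above by a number that is never larger, and that may be finite when $\rho$ is infinite. Our results concern existence; we make no claim about efficient computation of equilibria.

## 2 Definitions

There are $n$ players. Player $i$ has a complete separable metric space $A_i$ of actions, such as a finite set or the real line. A *game* $u$ consists of bounded continuous payoffs $u_i:\prod_j A_j\to\mathbb R$. It is a *polymatrix* game if each $u_i$ is a sum of terms involving player $i$ and at most one other player. A *strategy* is a Borel probability measure on $A_i$, and strategies carry the weak topology, which is metrizable. Expected payoffs $u_i(\pi)$ are continuous in the profile $\pi$ and affine in each $\pi_j$.

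A *statistic* is a map $\pi_i\mapsto\int g\,d\pi_i$ with $g$ bounded and continuous. The statistics are the continuous linear functionals on the space of finite signed measures with the weak topology, and they separate its points.

Player $i$ has a nonempty *strategy class* $\Pi_i$, assumed compact until Section 6. Its closed convex hull $K_i$ is tight and compact by Prokhorov's theorem (Billingsley 1999). Let $d_i\in\{0,1,\dots,\infty\}$ be the dimension of $K_i$, and put $\Pi=\prod_i\Pi_i$ and $K=\prod_iK_i$.

**Definition.** A profile $\pi\in\Pi$ is a *restricted $\epsilon$-Nash equilibrium* if
$$u_i(\pi)\ge u_i(\tilde\pi_i,\pi_{-i})-\epsilon\qquad\text{for all } i \text{ and all }\tilde\pi_i\in\Pi_i .$$
For $\epsilon=0$ it is a *restricted Nash equilibrium*.

Write $E(u)$ for the set of restricted Nash equilibria when the classes are the hulls $K_i$. A continuous affine function has the same supremum on $\Pi_i$ as on $K_i$. Hence the restricted Nash equilibria for the classes $\Pi_i$ are exactly the points of $E(u)\cap\Pi$.

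**Definition.** For a point $p$ of a convex set $Y$, let
$$V(p)=\{v: p\pm\epsilon v\in Y\text{ for some }\epsilon>0\},\qquad \delta(p)=\dim V(p).$$
The *$k$-skeleton* of $Y$ is $Y^{(k)}=\{p\in Y:\delta(p)\le k\}$.

The set $V(p)$ is a linear space, and $Y\cap(p+V(p))$ is the smallest face of $Y$ containing $p$. So $Y^{(k)}$ is the union of the faces of dimension at most $k$. The $0$-skeleton consists of the extreme points, and $Y^{(k)}=Y$ when $k\ge\dim Y$. The $k$-skeleton of a probability simplex consists of the distributions on at most $k+1$ actions.

We next describe how the players influence one another.

**Definition.** Let $j$ be a player and $L$ a nonempty set of other players. The *rank of $j$ on $L$* is the dimension, modulo constant functions, of the span of the functions
$$a_j\mapsto u_l(a_j,a_{-j}),\qquad l\in L,\quad a_{-j}\in\textstyle\prod_{i\ne j}A_i .$$
A *pattern* $r$ assigns a bound $r(j,L)\in\{0,1,\dots,\infty\}$ to each such pair. A game *obeys* $r$ if none of its ranks exceeds the corresponding bound.

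Every game obeys $r\equiv\infty$. The graphical games on a directed graph (cf. Kearns, Littman & Singh 2001) are obtained by setting $r(j,\{l\})=0$ when there is no arc $j\to l$ and leaving the other bounds infinite. In a bimatrix game, the two ranks are at most the ranks of the two payoff matrices. The rank of $j$ on the set of all opponents is the rank $\rho_j$ of Stein et al. (2008).

**Definition.** A *circulation* is a family of nonnegative integers $f_{jl}$, $j\ne l$, such that $\sum_l f_{jl}=\sum_l f_{lj}$ for each $j$. We denote this common value by $f_j$. The circulation is *feasible* if
$$f_j\le d_j\quad\text{and}\quad\sum_{l\in L}f_{jl}\le r(j,L)\qquad\text{for all } j \text{ and } L .$$
The *feedback number* $\kappa_i$ is the supremum of $f_i$ over all feasible circulations.

Every circulation is a sum of simple directed cycles. So $\kappa_i$ counts how many cycles through $i$, with repetition, fit within the capacities. If only single-player sets $L$ have finite bounds, this is an ordinary maximum flow from $i$ back to $i$, with vertex capacities $d_j$ and arc capacities $r(j,\{l\})$.

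## 3 Existence of Restricted Equilibria

Our main result is the following.

**Theorem 1.** *Let compact strategy classes $\Pi_1,\dots,\Pi_n$ and a pattern $r$ be given. Every game obeying $r$ has a restricted Nash equilibrium if and only if*
$$K_i^{(\kappa_i)}\subseteq\Pi_i\qquad\text{for every player } i. \tag{1}$$
*If (1) fails, then for some $\epsilon>0$ there is a polymatrix game obeying $r$ that has no restricted $\epsilon$-Nash equilibrium.*

A compact class closed under mixture equals $K_i$, and so satisfies (1) for every pattern.

The usual proof of a support bound starts from an equilibrium and simplifies one strategy at a time, preserving everything the opponents can see. This leads to the rank $\rho_i$. To reach $\kappa_i$ we must let the opponents' strategies change too. We therefore prove a statement about whole profiles. Define the compact set
$$Z=\text{closure of }\bigcup_{f\text{ feasible}}K_1^{(f_1)}\times\dots\times K_n^{(f_n)} .$$

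**Theorem 2.** *For every game $u$ obeying $r$, the set $E(u)$ meets $Z$.*

Section 4 shows that every closed subset of $K$ with this property contains $Z$, and deduces Theorem 1. The proof of Theorem 2 uses three lemmas. The first is a standard extreme-point argument (cf. Dubins 1962).

**Lemma 3.** *Let $T$ be a finite vector of statistics, and let $y\in T(K_i)$. There is $p\in K_i$ with $T(p)=y$ and $\delta(p)\le\delta(y)$, where $\delta(y)$ is computed in $T(K_i)$. In particular, the points with finite $\delta$ are dense in $K_i$.*

**Proof.** By the Krein–Milman theorem, the compact convex set $K_i\cap T^{-1}(y)$ has an extreme point $p$. The linear map $T$ sends $V(p)$ into $V(y)$. If $v\in V(p)$ and $Tv=0$, then $p\pm\epsilon v\in K_i\cap T^{-1}(y)$ for some $\epsilon>0$, so $v=0$. Thus $\delta(p)\le\delta(y)$. Density follows because basic weak neighborhoods are defined by finitely many statistics. □

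The second lemma is the source of the circulations.

**Lemma 4.** *Let $J$ be a nonsingular matrix with blocks $J_{lj}$ of size $e_l\times e_j$, for $1\le l,j\le n$. There is a circulation $f$ such that, for every $j$ and every nonempty $L$ not containing $j$,*
$$e_j-\operatorname{rank}J_{jj}\le f_j\le e_j,\qquad \sum_{l\in L}f_{jl}\le\operatorname{rank}\,(J_{lj})_{l\in L}.$$
*Here $(J_{lj})_{l\in L}$ denotes the blocks stacked vertically.*

**Proof.** Write each block $J_{lj}$ as a sum of $\operatorname{rank}J_{lj}$ terms $\alpha\beta^T$, with each $\beta^T$ in the row space of the block. Pad the vectors with zeros to length $N=\sum_je_j$, so that $J$ is the sum of all these terms. Since $\det J\ne0$, the Cauchy–Binet formula gives $N$ terms whose vectors $\alpha$ form a basis of $\mathbb R^N$ and whose vectors $\beta$ also form a basis.

Let $f_{jl}$ be the number of chosen terms that come from $J_{lj}$, allowing $l=j$ for the moment. Each vector is supported in a single block of coordinates, so each basis has exactly $e_j$ vectors in block $j$. Hence $\sum_lf_{jl}=e_j=\sum_lf_{lj}$. Deleting the diagonal leaves a circulation with $f_j=e_j-f_{jj}$, and $0\le f_{jj}\le\operatorname{rank}J_{jj}$.

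Finally, the chosen vectors $\beta$ from the blocks $J_{lj}$, $l\in L$, are independent and lie in the row space of the stacked matrix. This gives the last inequality. □

The third lemma treats generic finite-dimensional games. It uses the normal map of Robinson (1992). For related uses of linear perturbations in convex optimization, see Drusvyatskiy and Lewis (2011). We need two facts about a Lipschitz map $\Phi:\mathbb R^N\to\mathbb R^N$ (Evans & Gariepy 1992). It is differentiable almost everywhere, by Rademacher's theorem. For measurable $X$, the measure of $\Phi(X)$ is at most $\int_X|\det D\Phi|$, by the area formula.

**Lemma 5.** *Let $Y_j\subset\mathbb R^{e_j}$ be nonempty, compact and convex, with $e_j\le d_j$. Let $w_1,\dots,w_n$ be functions on $\mathbb R^N=\prod_j\mathbb R^{e_j}$ that are affine in each $y_j$, and put $G_l=\nabla_{y_l}w_l$. Suppose that at every point, for all $j$ and $L$,*
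$$\operatorname{rank}\,(\partial G_l/\partial y_j)_{l\in L}\le r(j,L). \tag{2}$$
*Then the following holds for almost every $c\in\mathbb R^N$. For every equilibrium $y$ of the game with strategy sets $Y_l$ and payoffs $w_l(y)+c_l\cdot y_l$, there is a feasible circulation $f$ with $\delta(y_j)\le f_j$ for all $j$.*

**Proof.** We may assume $N>0$. Let $P=(P_1,\dots,P_n)$ be the nearest-point projection onto $Y=\prod_jY_j$, and define
$$\Phi(z)=z-P(z)-G(P(z)).$$
Both $P$ and $\Phi$ are Lipschitz. Let $X$ consist of the points where $P$ is not differentiable, together with those where $\det D\Phi=0$. By the two facts above, $\Phi(X)$ has measure zero. Fix $c\notin\Phi(X)$.

Let $y$ be an equilibrium. Then $G(y)+c$ lies in the normal cone of $Y$ at $y$. So $z=y+G(y)+c$ satisfies $P(z)=y$ and $\Phi(z)=c$. It follows that $z\notin X$. Thus the derivatives $Q_j=DP_j(z_j)$ exist, and $J=D\Phi(z)$ is nonsingular. Since $G_j$ does not depend on $y_j$, the blocks of $J$ are
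$$J_{jj}=I-Q_j,\qquad J_{lj}=-\frac{\partial G_l}{\partial y_j}(y)\,Q_j\quad(l\ne j).$$

Take $v\in V(y_j)$. For small $|t|$ we have $y_j+tv\in Y_j$. The normal vector $z_j-y_j$ is therefore orthogonal to $v$, and so it is also normal to $Y_j$ at $y_j+tv$. This says that $P_j(z_j+tv)=y_j+tv$, whence $Q_jv=v$. Consequently $\operatorname{rank}J_{jj}\le e_j-\delta(y_j)$.

Lemma 4 now gives a circulation with $\delta(y_j)\le f_j\le e_j\le d_j$. It is feasible by (2), because multiplication by $Q_j$ cannot increase rank. □

**Proof of Theorem 2.** We approximate the game by a finite one with the same pattern. Scale the payoffs so that $|u_l|\le1$, and fix $\eta\in(0,1)$.

By tightness there are compact sets $B_j\subseteq A_j$ with $\pi_j(B_j)\ge1-\eta$ for all $\pi_j\in K_j$. Choose $\zeta>0$ such that $|u_l(a)-u_l(b)|\le\eta$ for all $l$ whenever $a,b\in\prod_jB_j$ are within $\zeta$ in every coordinate. Cover $B_j$ by the open $\zeta$-balls around a finite set $X_j\subseteq B_j$.

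Take a continuous partition of unity on $A_j$ subordinate to these balls and $A_j\setminus B_j$, and add its last member to one of the others. We obtain continuous functions $\psi_{j,b}\ge0$, $b\in X_j$, with sum $1$. If $a\in B_j$ and $\psi_{j,b}(a)>0$, then $a$ is within $\zeta$ of $b$.

Let $T_j\pi_j$ be the distribution on $X_j$ that gives $b$ the probability $\int\psi_{j,b}\,d\pi_j$. Then
$$u_l(T\pi)=\int\sum_{b\in\prod_j X_j}u_l(b)\prod_j\psi_{j,b_j}(a_j)\,d\pi(a).$$
The integrand is within $\eta$ of $u_l(a)$ on $\prod_jB_j$, and within $2$ elsewhere. Hence
$$|u_l(T\pi)-u_l(\pi)|\le(2n+1)\eta\qquad\text{for all }\pi\in K. \tag{3}$$

Put $Y_j=T_j(K_j)$ and identify its affine hull with $\mathbb R^{e_j}$, so that $e_j\le d_j$. Let $w_l$ be the multilinear extension of $u_l$ to these affine hulls.

To check (2), suppose $m=r(j,L)$ is finite. There are $m$ functions on $A_j$ which, together with the constants, span all the functions $u_l(\cdot,a_{-j})$ with $l\in L$. A direction $v$ parallel to $Y_j$ is a signed measure on $X_j$ of total mass zero. If it annihilates these $m$ functions, then translating $y_j$ by $v$ leaves $w_l$, and hence $G_l$, identically unchanged for every $l\in L$. So the kernel of the matrix in (2) has codimension at most $m$.

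Choose $c$ as in Lemma 5, small enough that $|c_l\cdot y_l|\le\eta$ on each $Y_l$. The perturbed game on the compact convex sets $Y_l$ has an equilibrium $y$ (Debreu 1952). Lemmas 5 and 3 give a feasible $f$ and a profile
$$\pi^\eta\in\prod_jK_j^{(f_j)}\subseteq Z\qquad\text{with } T\pi^\eta=y.$$
By (3), no player $l$ gains more than $(4n+4)\eta$ in the game $u$ by deviating from $\pi^\eta$ within $K_l$. Any limit point of $\pi^\eta$ as $\eta\to0$ therefore lies in $E(u)\cap Z$. □

For finite action sets, Lemma 5 applies directly to $Y_j=K_j$ and gives more. Suppose (1) holds, and add a bonus $c_i(a_i)$ to each payoff $u_i$ of a game obeying $r$. For almost every choice of bonuses, *every* equilibrium over the hulls lies in $\Pi$.

## 4 Games without Restricted Equilibria

We now show that every point of $Z$ is needed.

**Theorem 6.** *Let $U$ be an open subset of $K$ that meets $Z$. There is a polymatrix game $u$ obeying $r$ with $E(u)\subseteq U$. Consequently, a closed subset of $K$ meets $E(u)$ for every game $u$ obeying $r$ if and only if it contains $Z$.*

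The game will force $f_j$ statistics of player $j$ toward zero, and let her maximize one more statistic subject to this. The next lemma, a variant of Choquet's lemma on slices at extreme points, shows that this is enough to control her strategy. It uses Milman's theorem: if the closed convex hull of a compact set is compact, then its extreme points belong to that set (Rudin 1991, Theorem 3.25).

**Lemma 7.** *Let $U_j$ be an open neighborhood of $p$ in $K_j$, and let $m$ be an integer with $\delta(p)\le m\le d_j$. There are a vector $S$ of $m$ statistics and a statistic $h$ such that $S(K_j)\supseteq[-1,1]^m$, and every maximizer of $h$ on $K_j\cap S^{-1}(0)$ lies in $U_j$.*

**Proof.** Choose an $m$-dimensional space $W$ with $V(p)\subseteq W\subseteq\operatorname{span}(K_j-K_j)$. Since statistics separate signed measures, some vector $S_0$ of $m$ statistics maps $W$ isomorphically onto $\mathbb R^m$. The convex set $S_0(K_j)$ then has nonempty interior. (If $m=0$, the vector is empty and imposes no constraint.)

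Let $F=\{x\in K_j:S_0(x)=S_0(p)\}$. Since $S_0$ is injective on $V(p)$, the point $p$ is extreme in $F$. By Milman's theorem it lies outside the closed convex hull of the compact set $F\setminus U_j$. Separation gives a statistic $h$ with
$$h(x)<h(p)\qquad\text{for all }x\in F\setminus U_j. \tag{4}$$
If $F\setminus U_j$ is empty, take $h=0$.

Choose $q\in K_j$ with $S_0(q)$ interior to $S_0(K_j)$, and put $p^\lambda=(1-\lambda)p+\lambda q$. For all small $\lambda>0$, no $x\in K_j\setminus U_j$ satisfies both $S_0(x)=S_0(p^\lambda)$ and $h(x)\ge h(p^\lambda)$. Otherwise a limit of such points would violate (4). Fix such a $\lambda$. The point $S_0(p^\lambda)$ is interior to $S_0(K_j)$, so a large multiple of $S_0-S_0(p^\lambda)$ serves as $S$. □

The construction places a cyclic matching-pennies game, as in Jordan (1993), on each cycle of a circulation. A general convex set does not let a player optimize her different statistics separately, so these games could interfere. We prevent this by giving them stakes of different orders of magnitude.

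**Proof of Theorem 6.** The open set $U$ contains a point $p\in\prod_jK_j^{(f_j)}$ for some feasible $f$. Shrink $U$ to a product $\prod_jU_j$ of open neighborhoods of the $p_j$. Decompose $f$ into simple directed cycles $\gamma_1,\dots,\gamma_k$. Player $j$ lies on exactly $f_j$ of them.

Apply Lemma 7 to $p_j$ with $m=f_j$, obtaining $S_j$ and $h_j$. Label the coordinates of $S_j$ as $s_{j,t}$, one for each $t$ with $j\in\gamma_t$. Let $b(j,t)$ be the predecessor of $j$ on $\gamma_t$. Choose signs $\omega_{j,t}=\pm1$ whose product around each cycle is $-1$. For $M>1$, define
$$u^M_j(\pi)=h_j(\pi_j)+\sum_{t:\,j\in\gamma_t}M^t\,\omega_{j,t}\;s_{b(j,t),t}(\pi_{b(j,t)})\;s_{j,t}(\pi_j). \tag{5}$$
These are the expected payoffs of a polymatrix game. Player $j$ affects another player $l$ only through the $f_{jl}$ statistics whose cycles use the arc $j\to l$. So the rank of $j$ on $L$ is at most $\sum_{l\in L}f_{jl}$, and the game obeys $r$.

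We claim that $E(u^M)\subseteq U$ for all large $M$. If not, then along a sequence $M\to\infty$ there are profiles $\pi^M\in E(u^M)$ converging to some $\pi\in K\setminus U$.

We first show that $S_j(\pi_j)=0$ for all $j$. Otherwise, let $t$ be the largest index such that $s_{i,t}(\pi_i)\ne0$ for some $i\in\gamma_t$. Take any such $i$, let $j$ be its successor on $\gamma_t$, and let $\tau$ be the sign of $\omega_{j,t}\,s_{i,t}(\pi_i)$.

The coordinates $s_{j,t'}(\pi_j^M)$ with $t'>t$ tend to zero, and $S_j(K_j)$ contains the cube $[-1,1]^{f_j}$. So for large $M$, player $j$ has a deviation in $K_j$ that preserves all these coordinates exactly and sets $s_{j,t}=\tau$. It leaves the terms of (5) with $t'>t$ unchanged, and it is not profitable. Dividing by $M^t$ and using the boundedness of the statistics, we get
$$\omega_{j,t}\,s_{i,t}(\pi^M_i)\,\bigl(s_{j,t}(\pi^M_j)-\tau\bigr)\ge-O(1/M).$$
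In the limit, $\tau s_{j,t}(\pi_j)\ge1$. Thus $s_{j,t}(\pi_j)$ is also nonzero, and its sign is $\omega_{j,t}$ times that of $s_{i,t}(\pi_i)$. Repeating this step around $\gamma_t$ brings us back to $i$ with the opposite sign, a contradiction.

We next show that $\pi_j$ maximizes $h_j$ on $K_j\cap S_j^{-1}(0)$. Let $x$ be any point of this set, and put $\lambda_M=\|S_j(\pi^M_j)\|_\infty$, taken to be $0$ if $f_j=0$. Then $\lambda_M\to0$. Using the cube again, choose $q^M\in K_j$ with $\lambda_MS_j(q^M)=S_j(\pi_j^M)$. For large $M$, the strategy
$$x^M=(1-\lambda_M)x+\lambda_Mq^M$$
lies in $K_j$ and satisfies $S_j(x^M)=S_j(\pi_j^M)$. Deviating to it changes only the first term of (5), so $h_j(\pi^M_j)\ge h_j(x^M)$. In the limit, $h_j(\pi_j)\ge h_j(x)$.

Lemma 7 now gives $\pi_j\in U_j$ for every $j$, contradicting $\pi\notin U$. This proves the claim.

For the last sentence of the theorem, a closed set containing $Z$ meets every $E(u)$ by Theorem 2. If a closed set does not contain $Z$, take $U$ to be its complement. □

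**Proof of Theorem 1.** If (1) holds, then the closed set $\Pi$ contains $Z$. By Theorem 2, $E(u)\cap\Pi$ is nonempty for every game $u$ obeying $r$.

Conversely, suppose $p_i\in K_i^{(\kappa_i)}\setminus\Pi_i$. We may assume that $\delta(p_i)$ is finite. This is automatic if $\kappa_i$ is finite, and otherwise it follows from the density in Lemma 3, since $\Pi_i$ is closed. Choose a feasible $f$ with $f_i\ge\delta(p_i)$, and let $p_j$ be an extreme point of $K_j$ for each $j\neq i$. Then $p\in Z\setminus\Pi$.

Theorem 6, with $U=K\setminus\Pi$, gives a polymatrix game obeying $r$ with no restricted Nash equilibrium. The largest gain available to any player is then a positive continuous function on the compact set $\Pi$. Any positive $\epsilon$ below its minimum proves the last assertion. □

The same construction extends the theorem of Kreps (1981) to every pattern and to curved strategy sets.

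**Proposition 8.** *Suppose every $d_i$ is finite and every $p_i$ lies in the relative interior of $K_i$. There is a game obeying $r$ with $E(u)=\{p\}$ if and only if some feasible circulation has $f_i=d_i$ for all $i$.*

**Proof.** If $E(u)=\{p\}$, then $p\in Z$ by Theorem 2. All profiles $q\in K$ near $p$ have $\delta(q_i)=d_i$ for every $i$, so the required circulation exists.

Conversely, let $S_j$ be affine coordinates on $K_j$ with origin $p_j$, scaled so that $S_j(K_j)\supseteq[-1,1]^{d_j}$. Let $h_j=0$, and let $U_j$ be the relative interior of $K_j$. These satisfy the conclusion of Lemma 7. So for large $M$, every equilibrium of (5) is interior. At such an equilibrium, the coefficient of each $s_{j,t}(\pi_j)$ in player $j$'s payoff must vanish. Hence all the coordinates vanish, and the equilibrium is $p$. □

## 5 Examples of Restricted Nash Equilibria

We first compute some feedback numbers. If all games are allowed, then
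$$\kappa_i=\min\Bigl(d_i,\ \sum_{j\ne i}d_j\Bigr).$$
The upper bound holds because $f_{ij}\le f_j\le d_j$, and cycles of length two attain it. For two players with $d_1\le d_2$, the condition is therefore that $\Pi_1$ be convex and that $\Pi_2$ contain the $d_1$-skeleton of its hull.

For two players with rank bounds,
$$\kappa_1=\kappa_2=\min\bigl(d_1,\ d_2,\ r(1,\{2\}),\ r(2,\{1\})\bigr).$$
So a rank bound on either payoff relaxes the requirement on both classes.

For graphical games on a directed graph, the max-flow min-cut theorem applies. It shows that $\kappa_i$ is the least total dimension of a set of players, possibly $\{i\}$, that meets every directed cycle through $i$.

Next we turn to mixtures of Gaussians. Kearns et al. obtain an equilibrium when the means and variances are fixed in advance. Theorem 1 lets the players choose them.

**Proposition 9.** *Let $\Gamma_i$ be a nonempty compact set of strategies, and let $\Pi_i$ consist of all mixtures of at most $k_i$ members of $\Gamma_i$, where $k_i$ is a positive integer. If $k_i\ge\kappa_i+1$ for all $i$, then every game obeying $r$ has a restricted Nash equilibrium. This condition is also necessary when each $\Gamma_i$ is the Gaussian family*
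$$\{\mathcal N(\mu,\sigma^2):\ 0\le\mu\le1,\ \sigma_0\le\sigma\le\sigma_1\},\qquad 0<\sigma_0\le\sigma_1<\infty .$$

**Proof.** The class $\Pi_i$ is compact, and $K_i$ is the closed convex hull of $\Gamma_i$. If $\kappa_i<k_i$, each point of $K_i^{(\kappa_i)}$ lies in a compact face of dimension less than $k_i$. By the theorems of Minkowski and Carathéodory, it is a mixture of at most $k_i$ extreme points of $K_i$. These lie in $\Gamma_i$ by Milman's theorem, so (1) holds.

For necessity, suppose $k_i\le\kappa_i$. Let $\Gamma'$ be the family obtained by subtracting $\sigma_0^2$ from every variance, with variance zero meaning a point mass. Let $K'$ be its closed convex hull. Convolution with $\mathcal N(0,\sigma_0^2)$ is affine and continuous. It is injective because the Gaussian characteristic function has no zeros. It therefore identifies $\Gamma'$ with $\Gamma_i$ and $K'$ with $K_i$.

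Let $\theta\in K'$ be uniform on $k_i+1$ points of $[0,1]$. Every $v\in V(\theta)$ is supported on those points and has total mass zero, so $\delta(\theta)\le k_i\le\kappa_i$. But $\theta$ is not a mixture of $k_i$ members of $\Gamma'$, since each member used would have to be a point mass. Thus (1) fails. □

For a concrete case, place the players on a directed ring $1\to2\to\dots\to n\to1$. Each payoff is an arbitrary bounded continuous function of the player's own action and her predecessor's, except that player 1 is affected by only one statistic of player $n$. With the Gaussian classes, every $\kappa_i$ equals $1$. Two Gaussians per player therefore always suffice, and the guarantee is lost if any one player is limited to a single Gaussian. The ranks $\rho_1,\dots,\rho_{n-1}$ may all be infinite here.

When the action spaces are compact, we may take $\Gamma_i$ to be the pure strategies. Proposition 9 then gives an unrestricted Nash equilibrium with supports of size at most $\kappa_i+1\le\rho_i+1$. In the polynomial game that Stein et al. (2008, Example 2.3) use as a running example, their bounds are 2 and 4 actions, and ours are 2 and 2. Their theorem also preserves the payoffs of a given equilibrium, which ours does not.

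Finally, the classes need not be contractible. Suppose the action sets are finite and each $\Pi_i$ is the boundary of a $d_i$-dimensional ball in the simplex, with $d_i\ge1$. Then (1) holds exactly when $\kappa_i<d_i$ for every $i$. On the ring above, for instance, every player may be restricted to a circle.

## 6 Classes That Are Not Compact

We close by examining the other hypothesis of Kearns et al., compactness. Here the action sets are finite and all games are allowed. Let the $\Pi_i$ be arbitrary nonempty sets of strategies, define $K_i$ and $d_i$ as before, and put $\bar d_i=\sum_{j\ne i}d_j$. The restricted Nash equilibria are still the points of $E(u)\cap\Pi$. An *exposed face* of $K_i$ is the set of maximizers of an affine function, and $K_i$ itself counts as one.

**Theorem 10.** *Every game has a restricted Nash equilibrium if and only if the following holds for each $i$. Whenever an exposed face $F$ of $K_i$ meets an affine subspace $H$ of codimension at most $\bar d_i$ in the affine hull of $K_i$, the set $F\cap H$ contains a point of $\Pi_i$. If $d_i\le\bar d_i$, this condition says exactly that $\Pi_i$ is compact and closed under mixture.*

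**Proof.** If $d_i\le\bar d_i$, we may take $F=K_i$ and let $H$ be a single point. The condition is then equivalent to $\Pi_i=K_i$.

Suppose the condition holds, and take $\pi\in E(u)$. At most one player $i$ has $d_i>\bar d_i$, and all the others already play within their classes. If there is such an $i$, let $F$ be her set of best responses in $K_i$. With $\pi_{-i}$ fixed, the gradient of each $u_j$, $j\neq i$, along the affine hull of $K_j$ is an affine function of player $i$'s strategy. Requiring these gradients to keep their values at $\pi$ defines an affine subspace $H$ of codimension at most $\bar d_i$, and $\pi_i\in F\cap H$. Replacing $\pi_i$ by a point of $F\cap H\cap\Pi_i$ preserves every best-response condition.

Conversely, let $F$ be the set of maximizers of $h$, and suppose $x\in F\cap H$. Write $H=S^{-1}(0)$ for an affine map $S$ into $\mathbb R^{\bar d_i}$. For $j\ne i$, let $y_j\in\mathbb R^{d_j}$ be affine coordinates on $K_j$ with origin in its relative interior, and put $y=(y_j)_{j\ne i}$. Consider the game
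$$u_i=h(\pi_i)-S(\pi_i)\cdot y,\qquad u_j=S(\pi_i)\cdot y\quad(j\ne i).$$
At a restricted Nash equilibrium, $y$ maximizes $S(\pi_i)\cdot y$ over a set with the origin in its interior. So this product is nonnegative, and it is zero only if $S(\pi_i)=0$. Player $i$ would earn $\max_{K_i}h$ at $x$, so
$$h(\pi_i)-S(\pi_i)\cdot y\ge\max_{K_i}h .$$
This forces $\pi_i\in F$ and $S(\pi_i)=0$. Thus $\pi_i\in F\cap H\cap\Pi_i$. □

## References

Billingsley P. (1999). *Convergence of Probability Measures*, 2nd edition. Wiley.

Bowling M. and Veloso M. (2004). Existence of multiagent equilibria with limited agents. *Journal of Artificial Intelligence Research*, 22:353–384.

Datta R.S. (2006). Polynomial graphs with applications to graphical games, extensive-form games, and games with emergent node tree structures. arXiv:math/0612463.

Debreu G. (1952). A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences*, 38:886–893.

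Drusvyatskiy D. and Lewis A.S. (2011). Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, 139. arXiv:1005.1082.

Dubins L.E. (1962). On extreme points of convex sets. *Journal of Mathematical Analysis and Applications*, 5:237–244.

Evans L.C. and Gariepy R.F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Glicksberg I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174.

Hu H., Wang J., and Wang M. (2026). Algebraic degree of network games: balanced factors and strategy scaling. arXiv:2604.17741.

Jordan J.S. (1993). Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*, 5:368–386.

Kearns M., Littman M.L., and Singh S. (2001). Graphical models for game theory. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, pages 253–260.

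Kearns M., Mansour Y., Ng A.Y., and Singh S. (n.d.). Game theory with restricted strategies. Manuscript.

Kreps V.L. (1981). Finite N-person non-cooperative games with unique equilibrium points. *International Journal of Game Theory*, 10:125–129.

Lipton R.J., Markakis E., and Mehta A. (2003). Playing large games using simple strategies. In *Proceedings of the 4th ACM Conference on Electronic Commerce*, pages 36–41.

Robinson S.M. (1992). Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17:691–714.

Rudin W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill.

Stein N.D., Ozdaglar A., and Parrilo P.A. (2008). Separable and low-rank continuous games. *International Journal of Game Theory*, 37:475–504.
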